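# The bias of the phi-divergence information criteria in sparse tables with many parameters

Claude

*Autonomous unpublished manuscript*

For a fixed and correctly specified multinomial model with $q$ parameters, Ogasawara expanded the bias of a phi-divergence statistic, regarded as an estimator of its risk, as $-2q+n^{-1}b_\Delta+O(n^{-2})$. An expansion to every order is proved here. Its remainder is uniform in the number of categories, the model may be misspecified, and $q$ may grow. It is assumed that the expected counts are bounded away from zero, that the model probabilities stay within a constant factor of the true ones, and that smoothness and identification conditions hold. The dimension enters through a derivative bound $\rho$, with $\rho^2=q$ in balanced log-linear models. The expansion is in powers of $\rho^4/n$ and holds for $\rho^2\le n^{1/2-\delta}$. For log-linear models fitted by maximum likelihood, its leading term is valid for $\rho^2\le n^{1-\delta}$. Neither exponent can be raised. In sparse tables the leading term need not be $-2q$, even for a correct model. For maximum likelihood fits, an explicit criterion removing this term is given.

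Keywords: power divergence; risk; sparse contingency table; model misspecification; asymptotic bias; Takeuchi information criterion.

## 1. Introduction

An information criterion adds to a measure of fit a penalty that estimates the optimism of that measure. The penalty is $2q$ in the AIC (Akaike, 1973) and a trace in the TIC (Takeuchi, 1976), which allows misspecification. Konishi and Kitagawa (1996, 2003) treated functional estimators and second-order corrections, and Sheena (2021) expanded the Kullback–Leibler risk of misspecified models. These results are for fixed models. Growing dimension has been studied for exponential families (Portnoy, 1988) and for prediction losses that are sums over observations (e.g., Rahnama Rad, Zhou & Maleki, 2020; Park & Lee, 2026).

For categorical data, both estimation and evaluation can be based on $\phi$-divergences (Cressie & Read, 1984; Morales, Pardo & Vajda, 1995). The closest work to this paper is Ogasawara (2017, Theorem 1; published as Ogasawara, 2018, with errata in Ogasawara, 2019). He estimated the parameters with one divergence, evaluated the fit with another, and obtained the bias $-2q+n^{-1}b_\Delta+O(n^{-2})$. The model was correct and the number $K$ of categories was fixed. The cumulants of the estimators under misspecification were given by Ogasawara (2020).

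The choice of divergence matters most in sparse tables, where $K$ is comparable to $n$. There the sample proportions do not concentrate, so a Taylor expansion in them is unavailable. A general $\phi$-divergence is also not a sum over observations. The literature on sparse tables has dealt mainly with the distributions of estimators and test statistics (Morris, 1975; Haberman, 1977; Osius & Rojek, 1992; Mirakhmedov, Jammalamadaka & Mohamed, 2014). The risk estimators of Efron (2004) and Oliveira, Lei and Tibshirani (2022) are for Bregman-type losses, which most $\phi$-divergences are not.

Under the conditions stated in Section 2, the bias will be expanded to every order, uniformly over dense and sparse tables, with misspecification and growing $q$ allowed (Theorem 1). Ogasawara's form of the expansion is recovered for fixed smooth models. For log-linear models fitted by maximum likelihood, the leading term will be justified in nearly linear dimension (Theorem 2). Both ranges have optimal exponents (Proposition 1). Section 3 gives a criterion for maximum likelihood fits. Section 4 shows that in sparse tables the leading bias depends on both divergences.

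The proof uses a stochastic expansion of the familiar kind (Bhattacharya & Ghosh, 1978), but it expands only in the parameter and never in the proportions. Its main tool is a bound on the odd moments of sums over cells that is free of both $K$ and $q$ (Lemma 2).

## 2. The bias of the $\phi$-divergence

Let $Y_1,\dots,Y_n$ be independent observations on $K$ categories with true probabilities $\tau_k$. Let $X_k=np_k$ be the counts and put $\mu_k=n\tau_k$. The model is $\pi_k(\theta)$, where $\theta$ lies in a compact set $\Theta\subset\mathbb R^q$. Write $\eta_k=\log\pi_k$, $\dot\eta_k=D\eta_k$ and $m_k(\theta)=n\pi_k(\theta)$. All of these may depend on $n$.

Let $\phi_1,\phi_2$ be convex functions on $(0,\infty)$, normalized by $\phi_i(1)=\phi_i'(1)=0$ and $\phi_i''(1)=1$. The power divergence with index $\lambda$ has $\phi''(t)=t^{\lambda-1}$. The case $\lambda=0$ gives maximum likelihood and the likelihood ratio statistic, and $\lambda=1$ gives Pearson's statistic. Define

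$$
\ell_i(x,m)=m\phi_i(x/m),\qquad \Psi_i(x,m)=-m\,\partial\ell_i(x,m)/\partial m. \tag{2.1}
$$

At $x=0$ we use $\phi_i(0+)$ if it is finite. Otherwise the zero count is replaced by $1/2$, since the risk would be infinite without some such convention. Put

$$
F(\theta)=\frac1n\sum_k\ell_1\{X_k,m_k(\theta)\},\qquad G(\theta)=\frac1n\sum_k\ell_2\{X_k,m_k(\theta)\},
$$

and let $\bar F=\mathrm EF$, $\bar G=\mathrm EG$, $f=F-\bar F$ and $g=G-\bar G$. Let $\hat\theta$ minimize $F$ over $\Theta$. The statistic is $\hat C_\phi=2nG(\hat\theta)$. Its risk, the expected value on an independent sample of size $n$ with $\hat\theta$ retained, is $R_\phi=2n\mathrm E\bar G(\hat\theta)$. Thus

$$
\mathrm E(\hat C_\phi)-R_\phi=2n\,\mathrm E\,g(\hat\theta). \tag{2.2}
$$

Let $\theta_*$ minimize $\bar F$. For maximum likelihood it is the usual pseudo-true value, and for other $\phi_1$ it may depend on $n$ even in a fixed model. Put

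$$
\zeta_k(\theta)=\eta_k(\theta)-\eta_k(\theta_*),\qquad d(\theta)^2=\sum_k\tau_k\zeta_k(\theta)^2.
$$

Below, $\|\cdot\|$ is the Euclidean norm of an array and $\|\cdot\|_{\rm op}$ is its norm as a multilinear form. The constants $A,A_0,A_1,\ldots\ge1$ are fixed, while $\rho\ge\sqrt q$ may grow.

**(C1)** The $\phi_i$ are infinitely differentiable, and $|\phi_i^{(r)}(t)|\le A_r(t+1/t)^{A_r}$ for $r\ge0$.

**(C2)** For all $k$ and $\theta\in\Theta$, $\mu_k\ge1/A$ and $1/A\le\pi_k(\theta)/\tau_k\le A$.

**(C3)** Each $\eta_k$ is infinitely differentiable near $\Theta$. On $\Theta$ it is Lipschitz with constant $A\rho$, and $\|D^r\eta_k\|\le A_r\rho^r$ for $r\ge1$.

**(C4)** For $\theta\in\Theta$,
$$
\bar F(\theta)-\bar F(\theta_*)\ge A^{-1}\{\|\theta-\theta_*\|^2+d(\theta)^2\}.
$$
The ball $\|\theta-\theta_*\|\le1/(A\rho)$ lies in $\Theta$, and on this ball $\|D^r\bar F\|_{\rm op}\le A_r\rho^{r-2}$ for $r\ge3$.

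Every power divergence satisfies (C1). Condition (C2) allows $K$ to be as large as $An$, so that most cells may be empty. Some restriction on $\Theta$ is needed: for example, the unrestricted saturated model has infinite risk when $\lambda=0$.

To define the terms of the expansion, let $J=D^2\bar F(\theta_*)$, and let $F_r,f_r,g_r$ be the $r$-th derivatives of $\bar F,f,g$ at $\theta_*$. Let $u(t)=\sum_{j\ge1}u_jt^j$ be the formal power series that solves

$$
D\bar F(\theta_*+u)+t\,Df(\theta_*+u)=0.
$$

Let $T_j$ be the coefficient of $t^j$ in the formal expansion of $g\{\theta_*+u(t)\}$. The first terms are

$$
\begin{aligned}
u_1&=-J^{-1}f_1,\qquad u_2=-J^{-1}\{f_2[u_1]+\tfrac12F_3[u_1,u_1]\},\\
u_3&=-J^{-1}\{f_2[u_2]+\tfrac12f_3[u_1,u_1]+F_3[u_1,u_2]+\tfrac16F_4[u_1,u_1,u_1]\},\\
T_1&=g_1[u_1],\qquad T_2=g_1[u_2]+\tfrac12g_2[u_1,u_1],\\
T_3&=g_1[u_3]+g_2[u_1,u_2]+\tfrac16g_3[u_1,u_1,u_1].
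\end{aligned}
$$

Define

$$
B_0=2n\mathrm ET_1=-2\,\mathrm{tr}(J^{-1}V),\qquad B_j=2n\mathrm E(T_{2j}+T_{2j+1})\quad(j\ge1), \tag{2.3}
$$

where, with $m_k$ and $\dot\eta_k$ evaluated at $\theta_*$,

$$
V=n\mathrm E(f_1g_1^\top)=\frac1n\sum_{k,l}\mathrm{cov}\{\Psi_1(X_k,m_k),\Psi_2(X_l,m_l)\}\,\dot\eta_k\dot\eta_l^\top. \tag{2.4}
$$

**Theorem 1.** *Assume (C1)–(C4), and let $\rho^2\le n^{1/2-\delta}$ for some $\delta>0$. Put $\varepsilon=\rho^4/n$. For every integer $s\ge1$ and all $n\ge n_0$,*

$$
\Big|\mathrm E(\hat C_\phi)-R_\phi-\sum_{j=0}^{s-1}B_j\Big|\le C\rho^2\varepsilon^s,\qquad |B_j|\le C\rho^2\varepsilon^j\quad(0\le j\le s). \tag{2.5}
$$

*The constants $C$ and $n_0$ depend only on $s$, $\delta$ and the constants in the conditions. In particular, they do not otherwise depend on $K$, $q$, the model or the true distribution.*

All proofs are in the appendix. For bounded $\rho$, the case $s=2$ has remainder $O(n^{-2})$, however many cells (C2) permits. The classical setting is a special case.

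**Corollary 1.** *Assume (C1). Let $K$, $\Theta$, the model and the probabilities $\tau_k>0$ be fixed, with each $\pi_k$ positive and infinitely differentiable near $\Theta$. Suppose that $\sum_k\pi_k(\theta)\phi_1\{\tau_k/\pi_k(\theta)\}$ has a unique minimizer $\theta_0$ in $\Theta$, which is interior and has a positive definite Hessian. Then there are constants $b_j$ such that, for every $s$,*

$$
\mathrm E(\hat C_\phi)-R_\phi=\sum_{j=0}^{s-1}b_jn^{-j}+O(n^{-s}).
$$

*If the model is correct, then $b_0=-2q$.*

For a correct model and $s=2$, this is the expansion of Ogasawara's Theorem 1, with $b_1$ in the role of $b_\Delta$. His explicit formulas are not used here.

For maximum likelihood, the leading term is a single sum. Let $\Delta$ be the forward difference in the count $x$.

**Corollary 2.** *Assume (C1)–(C4), and let $\hat\theta$ be the maximum likelihood estimator. With $X_k^-\sim\mathrm{Bin}(n-1,\tau_k)$,*

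$$
V=\sum_k\tau_kc_k\dot\eta_k\dot\eta_k^\top,\qquad c_k=\mathrm E\,\Delta\Psi_2\{X_k^-,m_k(\theta_*)\}. \tag{2.6}
$$

*If the model is correct, then*

$$
B_0=-2\sum_kh_kc_k,\qquad h_k=\tau_k\dot\eta_k^\top J^{-1}\dot\eta_k,\qquad \sum_kh_k=q.
$$

*If in addition $\phi_2$ is a power divergence with $\lambda>-1$, then $c_k=\mathrm E\{(X_k^-+U)/\mu_k\}^\lambda$, where $U$ is uniform on $(0,1)$ and independent of $X_k^-$.*

Next, consider a log-linear model

$$
\pi_k(\theta)=\pi_k(0)\exp\{a_k^\top\theta-\Lambda(\theta)\}.
$$

By an affine change of coordinates, arrange that $\theta_*=0$, $\sum_k\pi_k(0)a_k=0$ and $\sum_k\pi_k(0)a_ka_k^\top=I$. Put $\rho=\max_k\|a_k\|$. Then $\rho^2\ge q$, with equality in the balanced case where all $\|a_k\|$ are equal. We use the following condition.

**(L)** The model is log-linear as above, and $\Theta$ is convex and contains $\{\theta:\max_k|a_k^\top\theta|\le1/A\}$.

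**Theorem 2.** *Assume (C1), (C2) and (L), and let $\hat\theta$ be the maximum likelihood estimator over $\Theta$. Suppose that $\rho^2\le n^{1-\delta}$ for some $\delta>0$. For every $\gamma>0$ and all $n\ge n_0$,*

$$
|\mathrm E(\hat C_\phi)-R_\phi-B_0|\le Cn^\gamma\rho^3/\sqrt n, \tag{2.7}
$$

*where $C$ and $n_0$ depend only on $\gamma$, $\delta$ and the constants in the conditions. In particular, the error is $o(q)$ if $\rho^2=O(q)$.*

The following proposition verifies the conditions for a large class of models and shows that the exponents $1/2$ and $1$ cannot be raised.

**Proposition 1.**

*(a) If (C1), (C2) and (L) hold and $\phi_1$ is a power divergence with $\lambda\ge0$, then (C3) and (C4) hold, with constants depending only on the given ones and on $\lambda$.*

*(b) Let $\phi_1=\phi_2$ have $\lambda=0$. Whenever $q+2$ is a power of two and $4\le q+2\le n$, there is a correct model satisfying (C1)–(C4) with absolute constants and $\rho^2=q$, for which*
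$$
B_0=-2q,\qquad |\mathrm E(\hat C_\phi)-R_\phi|\le C(nq)^{1/3}.
$$
*Hence the ratio of the bias to $B_0$ tends to zero if $q^2/n\to\infty$.*

*(c) With the same divergences, there is a correct model satisfying (C2) and (L) with absolute constants and $\rho^2=q=n-1$, for which $B_0=-2(n-1)$ and $|\mathrm E(\hat C_\phi)-R_\phi|\le n$.*

## 3. An information criterion for sparse tables and misspecified models

Let $\hat\theta$ be the maximum likelihood estimator. The factors $c_k$ in (2.6) involve the unknown $\tau_k$, which cannot be estimated with small relative error in a sparse cell. However, the binomial analogue of Hudson's (1978) identity gives

$$
\tau_kc_k=\mathrm E\big[p_k\,\Delta\Psi_2\{X_k-1,m_k(\theta_*)\}\big], \tag{3.1}
$$

where the term in brackets is zero if $X_k=0$. Put

$$
\hat J=-\sum_kp_kD^2\eta_k(\hat\theta),\qquad \hat c_k=\Psi_2\{X_k,m_k(\hat\theta)\}-\Psi_2\{X_k-1,m_k(\hat\theta)\},
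$$

and define

$$
\mathrm T\phi\mathrm{IC}=\hat C_\phi+\hat P,\qquad
\hat P=2\sum_{k:X_k>0}p_k\hat c_k\,\dot\eta_k(\hat\theta)^\top\hat J^{-1}\dot\eta_k(\hat\theta). \tag{3.2}
$$

As a safeguard, set $\hat P=0$ if the smallest eigenvalue of $\hat J$ is below $1/n$. The safeguard can be omitted for log-linear models.

For a power divergence with $\lambda>-1$,

$$
\hat c_k=\frac{X_k^{\lambda+1}-(X_k-1)^{\lambda+1}}{(\lambda+1)\,m_k(\hat\theta)^\lambda}.
$$

When $\lambda=0$, $\hat c_k=1$ and (3.2) is the TIC. For Pearson's statistic, $\hat c_k=(X_k-\tfrac12)/m_k(\hat\theta)$.

**Theorem 3.** *Let $\hat\theta$ be the maximum likelihood estimator. Under the conditions of Theorem 1,*
$$
\mathrm E(\mathrm T\phi\mathrm{IC})-R_\phi=O(\rho^6/n).
$$
*Under those of Theorem 2, this difference is $O(n^\gamma\rho^3/\sqrt n)$ for every $\gamma>0$. The bounds are uniform in the same sense as in those theorems.*

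## 4. Numerical illustrations

The values in this section are evaluated from the formulas, without simulation. Let the true distribution be uniform, with $n/K\to\mu\in(0,\infty)$. Take a balanced log-linear model containing it, with $\Theta=\{\theta:\max_k|a_k^\top\theta|\le1\}$ and $q\le n^{1-\delta}$. An example is the model of no three-factor interaction in a cubic three-way table, where $q$ is of order $n^{2/3}$.

Let $\phi_2$ be a power divergence with $\lambda>-1$, and use maximum likelihood. By Theorem 2 and Corollary 2,

$$
\frac{\mathrm E(\hat C_\phi)-R_\phi}{-2q}\longrightarrow c_\lambda(\mu)=\mathrm E\Big(\frac{N+U}{\mu}\Big)^\lambda,\qquad N\sim\mathrm{Poisson}(\mu). \tag{4.1}
$$

In particular,

$$
c_0(\mu)=1,\qquad c_1(\mu)=1+\frac1{2\mu},\qquad c_2(\mu)=1+\frac2\mu+\frac1{3\mu^2}.
$$

Table 1 gives some values. With one observation per cell on average, Pearson's statistic needs the penalty $3q$. As $\mu\to0$, $c_\lambda(\mu)\sim\mu^{-\lambda}/(\lambda+1)$. Among these divergences, therefore, only $\lambda=0$ has the penalty $2q$ at every level of sparseness.

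**Table 1.** The limiting ratio $c_\lambda(\mu)$ of the required penalty to $2q$

| | $\mu=0.1$ | $\mu=0.5$ | $\mu=1$ | $\mu=2$ |
|---|---|---|---|---|
| $\lambda=-1/2$ (Freeman–Tukey) | 0.60 | 1.07 | 1.20 | 1.17 |
| $\lambda=0$ (likelihood ratio) | 1 | 1 | 1 | 1 |
| $\lambda=2/3$ (Cressie–Read) | 3.11 | 1.48 | 1.23 | 1.11 |
| $\lambda=1$ (Pearson) | 6.00 | 2.00 | 1.50 | 1.25 |
| $\lambda=2$ | 54.33 | 6.33 | 3.33 | 2.08 |

The method of estimation also matters at the leading order. Let both $\phi_1$ and $\phi_2$ be Pearson's, and let $q\le n^{1/2-\delta}$. All cells have the same distribution and $\sum_ka_k=0$, so $\theta_*$ is the true value. The matrices $J$ and $V$ are multiples of $I$. Since two counts are asymptotically independent Poisson variables, the multipliers tend to $\mathrm E(N/\mu)^2$ and $\mathrm{var}(N^2)/(4\mu^3)$, respectively. By Theorem 1 and Proposition 1(a), the limit in (4.1) becomes

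$$
\frac{1+3/(2\mu)+1/(4\mu^2)}{1+1/\mu}.
$$

At $\mu=1$ this is $11/8$, compared with $3/2$ for maximum likelihood.

## 5. Discussion

In a fixed correct model, the leading bias is the same for all pairs of divergences. This invariance can fail once the expected counts are bounded, and (2.3) gives the term that replaces $-2q$. For maximum likelihood fits, (3.2) estimates that term without assuming that the model is correct.

Some limitations remain. Condition (C2) excludes vanishing expected counts and requires a parameter set on which the probability ratios are bounded. The smoothness assumed is stronger than a second-order expansion for a fixed model needs, although each statement uses only finitely many derivatives. The ranges of dimension are optimal in the exponent, and their exact boundaries are not determined. The criterion (3.2) removes only the leading bias, and only for maximum likelihood fits. Its performance in model selection has not been studied here.

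## Appendix

Throughout, $C$ denotes a constant that depends only on the constants in the conditions and on fixed orders and exponents, and $n$ is sufficiently large. By (C2),

$$
K\le An,\qquad \sqrt{\mu_k}\le C\mu_k,\qquad \sum_k\sqrt{\mu_k}\le Cn.
$$

Following Erdős, Knowles and Yau (2013), we write $\xi\prec a$ if $\Pr(\|\xi\|>n^\gamma a)\le Cn^{-M}$ for all $\gamma,M>0$. If $K$ variables have uniformly bounded moments of every order, their maximum is $\prec1$. The Cauchy–Schwarz inequality gives

$$
\xi\prec a,\quad a\ge n^{-C},\quad \mathrm E\xi^2\le n^C
\quad\Longrightarrow\quad \mathrm E|\xi|\le Cn^\gamma a\ \text{ for every }\gamma>0. \tag{A.1}
$$

### A1. Proof of Theorem 1

Three lemmas are needed. For $\ell=\ell_1$ or $\ell_2$, put

$$
\ell^{[r]}=(m\,\partial/\partial m)^r\ell,\qquad w_k(x)=\frac{x+1}{\mu_k}+\frac{\mu_k}{x+1}.
$$

**Lemma 1.** *Assume (C1) and (C2), fix $r\ge0$, and let $m$ range over $[\mu_k/A,A\mu_k]$.*

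*(i) For $j=0,1,2$ and all integers $x\ge0$, $|\Delta^j\ell^{[r]}(x,m)|\le C\mu_k^{1-j}w_k(x)^C$.*

*(ii) If $X\sim\mathrm{Bin}(n-a,\tau_k)$ and $a,b\ge0$ are fixed integers, every moment of $w_k(X+b)$ is bounded.*

*(iii) There are variables $W_k$, with every moment bounded, such that*
$$
\sup_m|\ell^{[r]}(X_k,m)-\mathrm E\ell^{[r]}(X_k,m)|\le\sqrt{\mu_k}\,W_k.
$$

*Proof.* For $x\ge1$, $\ell^{[r]}(x,m)=m\varphi(x/m)$, where $\varphi=(1-t\,d/dt)^r\phi$ satisfies bounds of the form (C1). The mean value theorem gives (i), because $t+1/t\le Cw_k(x)$ on $[x/m,(x+2)/m]$. For $x=0$, bound the values at $0,1,2$ separately, and absorb all powers of $\mu_k$ in $w_k(0)=\mu_k+1/\mu_k$.

For (ii), let $\nu$ be a positive integer. Then $\mathrm E(X+1)^\nu\le C(1+\mu_k)^\nu\le C\mu_k^\nu$, and

$$
\mathrm E\frac1{(X+1)\cdots(X+\nu)}\le\frac1{(n-a+1)\cdots(n-a+\nu)\tau_k^\nu}\le C\mu_k^{-\nu}.
$$

Also $w_k(x+b)\le Cw_k(x)$.

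For (iii), let $X_k^*$ be an independent copy of $X_k$. By (i) and the convexity of $w_k$, we may take

$$
W_k=C\mu_k^{-1/2}\,\mathrm E\big[|X_k-X_k^*|\{w_k(X_k)+w_k(X_k^*)\}^C\,\big|\,X_k\big].
$$

Its moments are bounded by (ii) and the binomial bound $\mathrm E|X_k-\mu_k|^{2\nu}\le C(\mu_k^\nu+\mu_k)\le C\mu_k^\nu$. Q.E.D.

Only finitely many $r$ are used at a time, so the same $W_k$ will serve for all of them.

Call $S=\sum_k\{H_k(X_k)-\mathrm EH_k(X_k)\}$ an *admissible sum* if the $H_k$ take values in a Euclidean space of any dimension and

$$
\|\Delta^jH_k(x)\|\le C\mu_k^{1-j}w_k(x)^C\qquad(j=1,2). \tag{A.2}
$$

**Lemma 2.** *Assume (C2). An admissible sum satisfies $\|S\|_{L^\nu}\le C\sqrt n$ for each fixed $\nu$, and this needs (A.2) only for $j=1$. If $S_1,\dots,S_r$ are admissible and $Q$ is a nonrandom $r$-linear form with $\|Q\|_{\rm op}\le1$, then*

$$
|\mathrm EQ(S_1,\dots,S_r)|\le Cn^{\lfloor r/2\rfloor}. \tag{A.3}
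$$

*Proof.* A superscript $-i$ means that $Y_i$ is deleted from the counts, with the centering unchanged. Then

$$
S-S^{-i}=\Delta H_{Y_i}(X^{-i}_{Y_i}).
$$

By Lemma 1(ii), this increment has bounded moments, even conditionally on a fixed number of the observations. Since $S^{-i}$ does not involve $Y_i$, the Doob martingale differences $d_i$ of $S$ have bounded moments. In any Hilbert space and for $\nu\ge2$,

$$
\Big\|\sum_id_i\Big\|_{L^\nu}\le C_\nu\Big(\sum_i\|d_i\|_{L^\nu}^2\Big)^{1/2}
$$

(see Pinelis, 1994). This proves the first assertion. The same bound follows after one or two deletions, and conditionally on one or two observations. Hölder's inequality now gives (A.3) for even $r$.

For odd $r$ we use induction, the case $r=1$ being trivial. We need a resampling identity of the type in Chatterjee (2008). Let $\omega$ have independent coordinates, and let $\omega^{[l]}$ have its first $l$ coordinates replaced by independent copies $\tilde\omega_1,\dots,\tilde\omega_l$. If $Z_l(\omega)$ does not involve $\omega_l$, then

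$$
\mathrm E\langle U,Z\rangle-\langle\mathrm EU,\mathrm EZ\rangle
=\sum_l\mathrm E\big\langle U(\omega^{[l-1]})-U(\omega^{[l]}),\,Z(\omega)-Z_l(\omega)\big\rangle. \tag{A.4}
$$

Without $Z_l$, this is a telescoping sum. The term with $Z_l$ has mean zero, because exchanging $\omega_l$ and $\tilde\omega_l$ changes its sign.

Let $r\ge3$ be odd. Apply (A.4) with $\omega=(Y_1,\dots,Y_n)$, $U=S_1$, $Z=Q(\cdot,S_2,\dots,S_r)$ and $Z_i=Q(\cdot,S_2^{-i},\dots,S_r^{-i})$. Denote the copies by $Y_i^*$. The $i$-th difference of $U$ is

$$
L_i=\Delta H_{1,Y_i}(\check X_{Y_i})-\Delta H_{1,Y_i^*}(\check X_{Y_i^*}),
$$

where $\check X$ is the vector of counts of $Y_1^*,\dots,Y_{i-1}^*,Y_{i+1},\dots,Y_n$. It has bounded moments.

Expand $Z-Z_i$ in the increments $S_a-S_a^{-i}$. Terms with two or more increments contribute $O(n^{(r-3)/2})$ for each $i$. After relabelling the remaining terms, it is enough to prove

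$$
\mathrm EQ(L_i,\,S_2-S_2^{-i},\,S_3^{-i},\dots,S_r^{-i})=O(n^{(r-3)/2}). \tag{A.5}
$$

Condition on $Y_i=k$ and $Y_i^*=k'$. Apply (A.4) again, now to the pairs $\omega_l=(Y_l,Y_l^*)$ for $l\ne i$, with

$$
U=Q(L_i,S_2-S_2^{-i},\cdot,\dots,\cdot),\qquad Z=S_3^{-i}\otimes\cdots\otimes S_r^{-i}.
$$

Obtain $Z_l$ by deleting $Y_l$ as well.

The form $\mathrm EU$ is nonrandom and has bounded norm. In $\langle\mathrm EU,\mathrm EZ\rangle$, replacing each $S_a^{-i}$ by $S_a$ costs $O(n^{(r-3)/2})$. The resulting expression is $O(n^{(r-3)/2})$ by the induction hypothesis.

For the $l$-th term on the right of (A.4), condition further on $\omega_l$ and $\tilde\omega_l$. The form $U$ depends only on counts in cells $k$ and $k'$. Let $I_k$ indicate that $k$ is one of the four categories in $\omega_l,\tilde\omega_l$. By (A.2) with $j=2$, the operator norm of the change in $U$ has conditional $L^2$ norm at most

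$$
C(I_k/\mu_k+I_{k'}/\mu_{k'}).
$$

Also, $Z-Z_l$ is a sum of $r-2$ elementary tensors, each containing one increment. The norm of each has conditional $L^2$ norm $O(n^{(r-3)/2})$. Since $\mathrm EI_k/\mu_k\le4/n$, summing over $l$ gives $O(n^{(r-3)/2})$. This proves (A.5). Q.E.D.

**Lemma 3.** *Under the conditions of Theorem 1, $\hat\theta-\theta_*\prec\sqrt{q/n}$.*

*Proof.* Fix a small $\gamma>0$ and a point $\theta\in\Theta$. Write $n\{f(\theta)-f(\theta_*)\}=\sum_k\xi_k$, where $\xi_k$ is the centered version of

$$
\ell_1\{X_k,m_k(\theta)\}-\ell_1\{X_k,m_k(\theta_*)\}
=-\int_0^{\zeta_k(\theta)}\Psi_1\{X_k,m_k(\theta_*)e^y\}\,dy.
$$

By Lemma 1(iii), $|\xi_k|\le\sqrt{\mu_k}\,|\zeta_k|W_k$. Convexity of $\phi_1$ makes $\Psi_1(x,m)$ nondecreasing in $x$, under either convention at zero. Hence $\xi_k$ is monotone in $X_k$, in a direction determined by the sign of $\zeta_k$.

Clip $\xi_k$ at $\pm n^\gamma\sqrt{\mu_k}|\zeta_k|$, and call the result $\xi_k^\circ$. It is still monotone, and it equals $\xi_k$ on the event $\mathcal E=\{\max_kW_k\le n^\gamma\}$. A sufficiently high moment of $W_k$ gives $\sum_k|\mathrm E\xi_k^\circ|\le C$.

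Multinomial counts are negatively associated (Joag-Dev & Proschan, 1983). Thus, for nonnegative functions of distinct counts that are all monotone in the same direction, the expectation of the product is at most the product of the expectations. Hoeffding's (1963) inequality therefore applies separately to the cells with $\zeta_k>0$ and to those with $\zeta_k<0$. It gives

$$
\Pr\Big\{\Big|\sum_k(\xi_k^\circ-\mathrm E\xi_k^\circ)\Big|>2n^{2\gamma}\sqrt{nq}\;d(\theta)\Big\}\le4\exp(-qn^{2\gamma}/2).
$$

By Lemma 1, $|\bar F|\le C$, so (C4) bounds the diameter of $\Theta$. Take an $n^{-3}$-net of $\Theta$ with at most $(Cn^3)^q$ points, and apply a union bound. On $\mathcal E$, $f$ is Lipschitz with constant $Cn^\gamma\rho$, and $d$ is Lipschitz with constant $A\rho$. Therefore, outside an event of probability $O(n^{-M})$ for every $M$,

$$
|f(\theta)-f(\theta_*)|\le2n^{2\gamma}\sqrt{q/n}\;d(\theta)+C/n\qquad\text{for all }\theta\in\Theta.
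$$

Combining this with $F(\hat\theta)\le F(\theta_*)$ and (C4) gives $\|\hat\theta-\theta_*\|\le Cn^{2\gamma}\sqrt{q/n}$. Q.E.D.

We now prove Theorem 1. Rescale by

$$
\tilde F(v)=\rho^2\bar F(\theta_*+v/\rho),\qquad \hat v=\rho(\hat\theta-\theta_*),\qquad v_j=\rho u_j.
$$

Define $\tilde f$ and $\tilde g$ from $f$ and $g$ in the same way, and denote their $r$-th derivatives at zero by a subscript $r$. By (C4), $D\tilde F(0)=0$, $D^2\tilde F(0)=J$ and $\|J^{-1}\|_{\rm op}\le A/2$. Each derivative of $\tilde F$ of order at least three is bounded in operator norm on $\|v\|\le1/A$.

By the chain rule, (C3) and Lemma 1(i), both $n\rho^{-2}\tilde f_r$ and $n\rho^{-2}\tilde g_r$ are admissible sums. Lemma 2, Lemma 3 and Lemma 1(iii) give

$$
\tilde f_r,\ \tilde g_r,\ \hat v\prec\sqrt\varepsilon,\qquad
\sup_{\|v\|\le1/A}\{\|D^r\tilde f(v)\|+\|D^r\tilde g(v)\|\}\prec\rho^2. \tag{A.6}
$$

Fix $L\ge1$ and $0<\gamma\le\delta/2$. Put $\kappa=n^\gamma\sqrt\varepsilon\le n^{-\delta/2}$ and $R=L+2+\lceil2/\delta\rceil$, so that $n\kappa^R\le\kappa^{L+2}$. Work on the event where the first group of quantities in (A.6) is bounded by $\kappa$ for $r\le R$, and the supremum is bounded by $n$ for $r=R+1$.

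On this event $\hat\theta$ is interior. Taylor's formula applied to $DF(\hat\theta)=0$ gives $\hat v=\Phi(\hat v)+O(\kappa^{L+2})$, where

$$
\Phi(v)=-J^{-1}\Big\{\sum_{r=3}^R\frac{\tilde F_r[v^{\otimes(r-1)}]}{(r-1)!}+\sum_{r=1}^R\frac{\tilde f_r[v^{\otimes(r-1)}]}{(r-1)!}\Big\}.
$$

On a ball of radius $C\kappa$, the map $\Phi$ has Lipschitz constant $O(\kappa)$.

By induction, $v_j$ is a finite sum of $j$-linear maps of the $\tilde f_r$, each with bounded norm. Hence $\|v_j\|\le C\kappa^j$. Put $\bar v=v_1+\dots+v_L$. By the definition of the formal series, $\Phi(\bar v)-\bar v$ contains only terms of degree greater than $L$ in the $\tilde f_r$, so it is $O(\kappa^{L+1})$. The Lipschitz bound then yields $\hat v-\bar v=O(\kappa^{L+1})$.

The Taylor polynomial of $\tilde g$ of degree $R$ also has Lipschitz constant $O(\kappa)$ on this ball. Substituting $\bar v$ in it, and recalling that $\gamma$ is arbitrary, we obtain

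$$
\hat v-\sum_{j\le L}v_j\prec\varepsilon^{(L+1)/2},\qquad
\rho^2\Big\{g(\hat\theta)-g(\theta_*)-\sum_{j\le L}T_j\Big\}\prec\varepsilon^{(L+2)/2}. \tag{A.7}
$$

The second expression has a polynomially bounded second moment by Lemmas 1 and 2. Also $\varepsilon\ge1/n$ and $\mathrm Eg(\theta_*)=0$. Take $L=2s+1$ and use (2.2) and (A.1). Since $n\rho^{-2}=\rho^2/\varepsilon$ and $n^\delta\sqrt\varepsilon\le1$,

$$
\mathrm E(\hat C_\phi)-R_\phi=2n\sum_{j=1}^{2s+1}\mathrm ET_j+O(n^\delta\rho^2\varepsilon^{s+1/2})
=\sum_{j=0}^sB_j+O(\rho^2\varepsilon^s).
$$

Finally, $\rho^2T_j$ is a finite sum of $(j+1)$-linear forms of bounded norm in the $\tilde f_r$ and $\tilde g_r$. By (A.3),

$$
|\mathrm ET_j|\le C\rho^{-2}(\rho^2/n)^{j+1}n^{\lfloor(j+1)/2\rfloor}.
$$

Thus $n|\mathrm ET_{2j+1}|\le C\rho^2\varepsilon^j$ and $n|\mathrm ET_{2j}|\le C\varepsilon^j$. This bounds $B_j$ and proves (2.5). Q.E.D.

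### A2. Proofs of Corollaries 1 and 2

In Corollary 1, the vector of proportions leaves any fixed neighbourhood of $\tau$ with exponentially small probability. By Lemma 1(i), $F$, $G$ and their derivatives are at most polynomially large on that event. Inside a small neighbourhood they are smooth in the proportions, whose central moments are polynomials in $1/n$.

Taylor's formula therefore expands $\bar F$, its derivatives, and all joint moments of derivatives of $f$ and $g$ in integer powers of $1/n$. These expansions are uniform in $\theta$ and have smooth coefficients. In particular, $\bar F$ converges with all derivatives to the function minimized by $\theta_0$. Hence (C2)–(C4) hold with $\rho=\sqrt q$ for large $n$.

By the implicit function theorem, $\theta_*$ has an expansion in powers of $1/n$. So does each $B_j$, and its expansion starts at order $n^{-j}$ by (2.5). For a correct model, the linear parts of $f_1$ and $g_1$ at $\theta_0$ are both $-\sum_k(p_k-\tau_k)\dot\eta_k$. Thus $J$ and $V$ both tend to the Fisher information matrix, and $b_0=-2q$.

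In Corollary 2, $\Psi_1(x,m)=x-m$, and stationarity gives $\sum_k\tau_k\dot\eta_k=0$ at $\theta_*$. Hence $nf_1=-\sum_i\dot\eta_{Y_i}$. Put $S=-ng_1$. Since $\dot\eta_{Y_1}$ has mean zero and is independent of $S^{-1}$, the sum with $Y_1$ deleted,

$$
V=\mathrm E(\dot\eta_{Y_1}S^\top)=\mathrm E\{\dot\eta_{Y_1}(S-S^{-1})^\top\}=\sum_k\tau_kc_k\dot\eta_k\dot\eta_k^\top.
$$

For a correct model, $J=\sum_k\tau_k\dot\eta_k\dot\eta_k^\top$, which gives the formula for $B_0$. For a power divergence with $\lambda>-1$,

$$
\Delta\Psi_2(x,m)=\int_0^1\{(x+y)/m\}^\lambda\,dy.
$$

This gives the last assertion. Q.E.D.

### A3. Proof of Theorem 2

On $\Theta$, the ratios $\pi_k(\theta)/\pi_k(0)$ lie in $[A^{-2},A^2]$. The matrix $D^2\Lambda(\theta)$ is the covariance of the $a_k$ under $\pi(\theta)$. Therefore

$$
A^{-2}I\preceq D^2\Lambda\preceq A^2I,\qquad 0\le\Lambda(\theta)\le C\|\theta\|^2. \tag{A.8}
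$$

Bessel's inequality gives, for any real numbers $y_k$,

$$
\Big\|\sum_k\pi_k(0)y_ka_k\Big\|^2\le\sum_k\pi_k(0)y_k^2. \tag{A.9}
$$

Put $\sigma=\rho/\sqrt n$, $\bar a=\sum_kp_ka_k$ and $z_k=a_k^\top\bar a$. Up to a term free of $\theta$, $F(\theta)=\Lambda(\theta)-\bar a^\top\theta$. Stationarity at $\theta_*=0$ gives $\mathrm E\bar a=0$. Also $J=I$ and $u_1=\bar a$.

Each $z_k$ is an average of independent centered variables that are bounded by $\rho^2$ and have variance at most $A\rho^2$. Bernstein's inequality gives $\max_k|z_k|\prec\sigma$. Since $\|\bar a\|^2=\sum_k\pi_k(0)z_k^2$, also $\bar a\prec\sigma$.

By (L), $\bar a\in\Theta$ outside an event of probability $O(n^{-M})$ for every $M$. By (A.8),

$$
\max_k|\pi_k(\bar a)/\pi_k(0)-1-z_k|\prec\sigma^2.
$$

Then (A.9) gives $DF(\bar a)=D\Lambda(\bar a)-\bar a\prec\sigma^2$. Optimality over the convex set $\Theta$ gives $DF(\hat\theta)^\top(\hat\theta-\bar a)\le0$. With (A.8), this implies

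$$
\|\hat\theta-\bar a\|\le A^2\|DF(\bar a)\|\prec\sigma^2,
$$

whether or not $\hat\theta$ is interior. Consequently $\zeta_k=\zeta_k(\hat\theta)$ satisfies

$$
\zeta_k=z_k+e_k,\qquad e_k=a_k^\top(\hat\theta-\bar a)-\Lambda(\hat\theta),\qquad \sum_k\tau_ke_k^2\prec\sigma^4. \tag{A.10}
$$

Let $\xi_{rk}$ be the centered version of $\ell_2^{[r]}\{X_k,m_k(0)\}$. Taylor's formula in $\zeta_k$ and Lemma 1(iii) give

$$
n\{g(\hat\theta)-g(0)\}=\sum_k(\xi_{1k}\zeta_k+\tfrac12\xi_{2k}\zeta_k^2)+O\Big(n\sum_k\tau_kW_k|\zeta_k|^3\Big).
$$

Since $|\zeta_k|\le C$, we have $|\zeta_k|^3\le C(|z_k|^3+e_k^2)$. The remainder is therefore $\prec n\sigma^3$. Next,

$$
\sum_k|\xi_{2k}|\,|\zeta_k^2-z_k^2|\le Cn\sum_k\tau_kW_k(2|z_ke_k|+e_k^2)\prec n\sigma^3.
$$

By Lemma 2,

$$
\sum_k\xi_{1k}e_k=\Big(\sum_k\xi_{1k}a_k\Big)^{\!\top}(\hat\theta-\bar a)-\Lambda(\hat\theta)\sum_k\xi_{1k}\prec\rho\sqrt n\,\sigma^2=n\sigma^3.
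$$

Two terms remain. The first is $\sum_k\xi_{1k}z_k=nT_1$, which has expectation $B_0/2$. The second is half of

$$
\sum_k\xi_{2k}z_k^2=\bar a^\top\Big(\sum_k\xi_{2k}a_ka_k^\top\Big)\bar a.
$$

This is $\rho^4/n^2$ times a trilinear form of norm at most one in admissible sums. By (A.3), its expectation is $O(\rho^4/n)=O(n\sigma^4)$.

All the remainders have polynomially bounded second moments. Thus (A.1) gives (2.7), since $n\sigma^3=\rho^3/\sqrt n$. Q.E.D.

### A4. Proof of Proposition 1

(a) We have $\dot\eta_k=a_k-D\Lambda$ and $D^r\eta_k=-D^r\Lambda$ for $r\ge2$. The latter derivatives are cumulant arrays of a vector bounded by $\rho$. They are finite sums of tensor products of central moments, so $\|D^r\Lambda\|\le C\rho^r$. Applying the Cauchy–Schwarz inequality and (A.8) to two factors in one of these moments gives

$$
\|D^r\Lambda\|_{\rm op}\le C\rho^{r-2}\qquad(r\ge2). \tag{A.11}
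$$

Thus (C3) holds. The ball required in (C4) lies in $\Theta$ by (L). Direct differentiation gives

$$
D^2F=\frac1{\lambda+1}\sum_kp_k^{\lambda+1}\pi_k^{-\lambda}(\lambda\dot\eta_k\dot\eta_k^\top+D^2\Lambda)\succeq\frac{D^2\Lambda}{\lambda+1},
$$

since $\sum_kp_k^{\lambda+1}\pi_k^{-\lambda}\ge1$ by Jensen's inequality. Moreover, $\|\theta\|^2$ is the variance of the bounded numbers $\zeta_k(\theta)$ under $\pi(0)$. Hence $\|\theta\|\le C$, and (A.8) gives $d(\theta)\le C\|\theta\|$. This proves the lower bound in (C4).

Each term of $D^r\bar F$ is a sum over $k$, with weights at most $C\tau_k$, of a product of derivatives of $\eta_k$ of total order $r$. If one factor has order at least two, use (A.11) for that factor. Otherwise apply the Cauchy–Schwarz inequality to two factors, using $\sum_k\tau_k(\dot\eta_k^\top v)^2\le C\|v\|^2$. In both cases the bound is $C\rho^{r-2}$.

(b) Let $K=q+2$, $\tau_k=1/K$ and $\rho=\sqrt q$. Let $(1,a_k^\top,b_k)$ be the rows of a Hadamard matrix of order $K$. Define

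$$
\pi_k(\theta)\propto e^{t_k(\theta)},\qquad t_k(\theta)=a_k^\top\theta+b_k\rho\|\theta\|^2,
$$

on the convex set $\Theta=\{\theta:\max_k|a_k^\top\theta|\le1,\ \rho\|\theta\|^2\le1\}$. This set contains the ball of radius $1/\rho$ about the true value $0$.

Since $|t_k|\le2$, (C2) holds. We have $\|Dt_k\|\le3\rho$ and $\|D^2t_k\|=2\rho^2$, and the higher derivatives vanish. Differentiating $\eta_k=t_k-\log\sum_le^{t_l}$ gives (C3).

Let $\Lambda$ now be the cumulant function of the vectors $(a_k,b_k)$ under $\tau$, and put $\chi(\theta)=(\theta,\rho\|\theta\|^2)$. Then $\bar F(\theta)-\bar F(0)=\Lambda\{\chi(\theta)\}$. As in (A.8), this is at least $\|\chi\|^2/C$, while $d(\theta)\le C\|\chi\|$.

On the ball, $\|D\chi\|_{\rm op}\le3$ and $\|D^2\chi\|_{\rm op}\le2\rho$. For $r\ge3$, each term in the chain rule for $D^r\bar F$ contains a factor $D^j\Lambda$ with $j\ge2$, together with $r-j$ second derivatives of $\chi$. By (A.11), its norm is at most $C\rho^{j-2}\rho^{r-j}$. Thus (C4) holds, and Corollary 2 gives $B_0=-2q$.

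Put $\bar a=\sum_kp_ka_k$, $\bar b=\sum_kp_kb_k$ and $Z=\bar a^\top\hat\theta+\bar b\rho\|\hat\theta\|^2$. The bias equals $-2n\mathrm EZ$. From $F(\hat\theta)\le F(0)$,

$$
Z\ge\Lambda\{\chi(\hat\theta)\}\ge\rho^2\|\hat\theta\|^4/C.
$$

Substituting this in the definition of $Z$ gives

$$
Z\le C\big(\|\bar a\|\rho^{-1/2}Z^{1/4}+|\bar b|Z^{1/2}\big),
\qquad\text{so}\qquad
Z\le C\{(\|\bar a\|^2/\rho)^{2/3}+\bar b^2\}.
$$

Now $\mathrm E\|\bar a\|^2=q/n$ and $\mathrm E\bar b^2=1/n$. Jensen's inequality gives $0\le n\mathrm EZ\le C(nq)^{1/3}$.

(c) Take the saturated model with $K=n$, uniform $\tau$ and $\Theta=\{\theta:\max_k|a_k^\top\theta|\le1/2\}$. Then $\|a_k\|^2=q=n-1$ and $B_0=-2q$. The bias is $-2\mathrm E\sum_k(X_k-1)a_k^\top\hat\theta$. Its absolute value is at most $\sum_k\mathrm E|X_k-1|\le n$. Q.E.D.

### A5. Proof of Theorem 3

By Theorems 1 and 2, it suffices to show that $\mathrm E\hat P=2\,\mathrm{tr}(J^{-1}V)$ within the stated errors. Define

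$$
N(\theta)=\sum_kp_k\,\Delta\Psi_2\{X_k-1,m_k(\theta)\}\,\dot\eta_k(\theta)\dot\eta_k(\theta)^\top.
$$

Unless the safeguard applies, $\hat P=2\,\mathrm{tr}\{\hat J^{-1}N(\hat\theta)\}$. By (2.6) and (3.1), $\mathrm EN(\theta_*)=V$.

*Under the conditions of Theorem 1.* Put $\tilde N(v)=\rho^{-2}N(\theta_*+v/\rho)$, and let $\|\cdot\|_*$ be the nuclear norm. The matrix $\tilde N$ and its derivatives of order at most three in unit directions are sums of rank-one matrices. Their nuclear norms are at most $C\sum_k\tau_kw_k(X_k)^C$, uniformly over $\Theta$, and this bound has bounded moments. In particular, the safeguard makes $\mathrm E\hat P^2$ polynomially bounded.

For $x\ge1$,

$$
\Delta\{x\,\Delta\Psi_2(x-1,m)\}=\Delta\Psi_2(x,m)+x\,\Delta^2\Psi_2(x-1,m),
$$

and the last term is absent for $x=0$. By Lemma 1(i), the summands of $n\tilde N(0)$ and of its derivatives therefore satisfy (A.2) for $j=1$. Use Lemma 2 and the inequality $\|\cdot\|_*\le\sqrt q\,\|\cdot\|$. Measured in nuclear norm, the centered versions of $\tilde N(0)$ and its derivatives have $L^\nu$ norms at most $C\sqrt{q/n}\le C\sqrt\varepsilon$.

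Insert (A.7) with $L=2$ in the Taylor expansions of $\tilde N(\hat v)$ and $\hat J=D^2\tilde F(\hat v)+D^2\tilde f(\hat v)$, treating the remainder for $\tilde f$ as in Section A1. This gives

$$
\hat J=J+J_1+J_2+E_J,\qquad \tilde N(\hat v)=\rho^{-2}V+N_1+N_2+E_N,
$$

with $\|E_J\|_{\rm op}+\|E_N\|_*\prec\varepsilon^{3/2}$. The terms $J_j$ and $N_j$ are homogeneous of degree $j$ in centered sums. They have $L^\nu$ norms $O(\varepsilon^{j/2})$ in the operator and nuclear norms, respectively. In particular, the safeguard applies with probability $O(n^{-M})$ for every $M$.

Expand $\hat J^{-1}$ about $J^{-1}$, and use $|\mathrm{tr}(BN)|\le\|B\|_{\rm op}\|N\|_*$. We obtain

$$
\hat P=2\,\mathrm{tr}(J^{-1}V)+\rho^2(P_1+P_2+E_P),
$$

where $P_1$ is linear in centered sums, $\mathrm E|P_2|\le C\varepsilon$ and $E_P\prec\varepsilon^{3/2}$. Since $\mathrm EP_1=0$, (A.1) shows that the error in $\mathrm E\hat P$ is $O(\rho^2\varepsilon)=O(\rho^6/n)$.

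*Under the conditions of Theorem 2.* Use the notation of Section A3, and put $\hat a=D\Lambda(\hat\theta)\prec\sigma$. Then $\dot\eta_k(\hat\theta)=a_k-\hat a$ and $\hat J=D^2\Lambda(\hat\theta)\succeq A^{-2}I$. Moreover,

$$
\hat J-I=\sum_k\pi_k(0)(e^{\zeta_k}-1)a_ka_k^\top-\hat a\hat a^\top.
$$

By (A.10), $\sum_k\tau_k\zeta_k^2\prec\sigma^2$. Applying (A.9) to each column gives $\|\hat J-I\|\prec\rho\sigma$, and hence $\|\hat J^{-1}-I\|\prec\rho\sigma$.

Let $c_k^\circ$ be $\hat c_k$ with $\hat\theta$ replaced by $0$. By Lemma 1, uniformly over nonempty cells,

$$
p_k/\tau_k\prec1,\qquad |\hat c_k|+|c_k^\circ|\prec1,\qquad |\hat c_k-c_k^\circ|\le Cw_k(X_k)^C|\zeta_k|.
$$

In (3.2), dropping $\hat a$ causes an error $\prec\rho\sigma$. Replacing $\hat c_k$ by $c_k^\circ$ causes an error $\prec\rho^2\sigma$. Replacing $\hat J^{-1}$ by $I$ also causes an error $\prec\rho^2\sigma$, because

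$$
\sum_k\tau_k|a_k^\top(\hat J^{-1}-I)a_k|\le C\rho\,\|\hat J^{-1}-I\|.
$$

Therefore $\hat P-2\,\mathrm{tr}N(0)\prec\rho^2\sigma=\rho^3/\sqrt n$. Since $J=I$ and $\mathrm EN(0)=V$, (A.1) completes the proof. Q.E.D.
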